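# An Approximation Scheme for Maximum-Weight Sensor Selection under Planar Ring Interference, with Applications to Sonar Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two sonar buoys interfere when one lies in a ring around the other, so buoys may ping together if they are either close or far apart. We ask how well a set of simultaneous pings can be chosen when all rings are circular and have the same two fixed, distinct, positive radii. In the plane, we give a polynomial-time approximation scheme for the heaviest non-interfering set. It rests on an algorithm, RingSplit, that lists polynomially many bipartite subgraphs of a field of bounded diameter, one of which retains almost all the weight of any given non-interfering set. For monotone submodular objectives on planar fields we obtain the expected ratio $1-e^{-1/2}-\epsilon$, and the ratio $1/2-\epsilon$ when the diameter is bounded, however many matroids are needed to describe the interference. In three dimensions, the largest non-interfering set is APX-hard for every such ring.**

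## I. Introduction

Scheduling an active sonar array means repeatedly choosing buoys that can transmit together. In the model of Powers, Bilmes, Krout and Atlas [1], a buoy disturbs the buoys inside a ring around it. They write the resulting constraint as an intersection of $k$ matroids, over which the greedy algorithm has ratio $1/(k+1)$, and they use this ratio in their robust algorithm MatSat. The best ratios known for $k$ matroids still decay like $1/k$ [2], and $k$ is unbounded for rings. The matroid description also discards the geometry. This paper asks whether the ring shape itself makes near-optimal selection possible.

Interference graphs of this kind are called annulus graphs, and Lichev and Mihaylov have studied their structure and colorings [3]. The two limiting cases of our question are classical. With inner radius zero, it is the independent set problem in unit disk graphs, for which shifting gives an approximation scheme [4], [5]. With infinite outer radius, it is the clique problem in unit disk graphs, which reduces to bipartite graphs [6]. Neither argument covers a ring, because a bounded region can hold arbitrarily large solutions and the two radii interact. For a single forbidden distance, Dumitrescu and Lángi obtain approximation algorithms by translating periodic patterns [7]. To our knowledge, no approximation scheme was known for any ring. The exact problem is NP-hard already on penny graphs [8], which are annulus graphs for every ring.

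The closest work in method is that of Bonamy et al. on cliques in disk and unit ball graphs [9], extended by Dvořák and Pekárek [10]. We borrow from [9] the plan of guessing a net inside the optimum and then deleting neighborhoods and distance layers until the graph is bipartite. Those papers start from a bound on induced packings of odd cycles. We instead align the edges along narrow tubes and exploit the different curvatures of the two boundary circles.

Section II gives the model and two deletion operations, and Section III states the selection problems. Section IV presents RingSplit. Section V derives the planar guarantees and shows that, unless P = NP, the approximation scheme does not extend to buoys placed at arbitrary depths.

## II. Interference Rings and Annulus Graphs

Fix $\rho>1$, and let $V$ be a set of $n$ points, in the plane unless stated otherwise. The interference graph $H$ joins $p,q\in V$ when

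$$1\le |p-q|\le\rho .$$

It is the complement of the independence graph of [1]. A set is *feasible* if it contains no edge of $H$, and $\mathcal I$ denotes the family of feasible sets. Two subgraphs are *anticomplete* if they are disjoint and no edge of $H$ joins them. Our algorithms are given the coordinates and use exact real arithmetic.

No fixed number of matroids describes $\mathcal I$. Place $t$ buoys very close together inside the ring of one more. The maximal feasible sets then have sizes $1$ and $t$, whereas maximal sets in an intersection of $k$ matroids differ in size by a factor of at most $k$.

Let $w$ be a probability measure on $U\subseteq V$. We call $w$ *$\delta$-sparse* if every non-isolated vertex of $H[U]$ has a closed neighborhood of weight at most $\delta$. The *cost* of a deletion is the weight it removes. We delete vertices in two ways.

**Pruning.** Certain subgraphs without isolated vertices are designated as *patterns*. While the current graph contains a pattern, choose one and delete its vertices and all their neighbors. The chosen patterns are pairwise anticomplete. If $w$ is $\delta$-sparse, the cost is at most $\delta$ times their total number of vertices.

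**Slicing.** This is the shifting step of [4]. Let $m\ge2$ be an integer, and let $\phi$ be a function on the vertices that changes by at most $\xi$ along each edge. Its values lie in $\mathbb R$, or in a circle whose length is a multiple of $m\xi$. Cut the range into consecutively numbered half-open intervals of length $\xi$, and delete the vertices in one residue class of intervals modulo $m$. One of the $m$ *offsets* costs at most $1/m$. The survivors fall into classes with no edges between them, and on each class $\phi$ lies in an interval shorter than $m\xi$.

## III. Application to Ping Sequence Optimization

Given nonnegative priorities $w(b)$, the basic problem is

$$\max_{B\in\mathcal I}\ \sum_{b\in B}w(b). \tag{1}$$

With unit priorities it asks how many buoys can ping at once. More generally, we consider

$$\max_{B\in\mathcal I}\ f(B), \tag{2}$$

where $f$ is monotone and submodular, satisfies $f(\emptyset)=0$, and is given by a value oracle. An example is the average of the detection probabilities $f_i(B)=1-\prod_{b\in B}(1-P_{i,b})$ of $M$ targets. The values $P_{i,b}$ are arbitrary, as only the interference is assumed to be geometric.

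MatSat reduces the worst-case objective $\min_i f_i(B)$ to (2) [1]. If a level $c$ does not exceed the worst-case optimum, then $\frac1M\sum_i\min\{f_i(B),c\}$ has maximum $c$ over $\mathcal I$. For $\beta<\alpha$, an $\alpha$-approximate maximizer therefore brings a fraction

$$\gamma\ge\frac{\alpha-\beta}{1-\beta} \tag{3}$$

of the targets to level $\beta c$. If the ratio $\alpha$ holds in expectation, so does (3).

## IV. Reduction to Bipartite Graphs (RingSplit)

Fix $\epsilon\in(0,1)$ and a bound $D$ on the diameter of $V$. In this section, "bounded" means bounded in terms of $\rho$, $\epsilon$ and $D$.

Let $\tau\le\min\{1,\rho-1\}/100$ be the reciprocal of an integer, sufficiently small in terms of $\rho$ alone. Constants in $O(\tau)$ depend only on $\rho$. Put $m=\lceil6/\epsilon\rceil$. Dirichlet's approximation theorem gives positive integers $a,b$ with $|a\rho-b|\le\tau/(2m)$, and then $b>a$. Put $s=1/a$ and $\xi=s\tau/m$, so that

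$$as=1,\qquad |bs-\rho|\le\xi/2 .$$

Finally, choose $\xi_0>0$ such that $\pi/(m\xi_0)$ is an integer and $\rho(m+1)\xi_0\le\xi/4$, and put $\eta=\xi_0/20$. The following four steps are applied to $H[U]$ for a set $U\subseteq V$.

**Step 1: Straighten.** Call an edge *short* if its length is below $1+2\eta$, *long* if its length is above $\rho-2\eta$, and *slack* otherwise. Prune slack edges. Then prune *corners*, which are two-edge paths whose edges, viewed as lines, meet at an angle above $10\eta$. Set aside the isolated vertices, which will all be kept.

**Step 2: Form tubes.** Give each remaining vertex the direction $\theta\in\mathbb R/\pi\mathbb Z$ of one of its edges. Along an edge, $\theta$ changes by at most $20\eta=\xi_0$. Slice $\theta$ with width $\xi_0$.

In each class, take orthonormal coordinates $(x,y)$ with the $x$-axis in the middle of its arc of directions. Every edge makes an angle of at most $(m+1)\xi_0$ with this axis. It therefore changes $y$ by at most $\xi/4$. It changes $x$ by $\pm as$ if short and by $\pm bs$ if long, with error at most $\xi$. Slice $y$, and then $x\bmod s$, both with width $\xi$.

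In each resulting class, or *tube*, $y$ lies in an interval shorter than $\tau$, and $x\in J+s\mathbb Z$ for an interval $J$ shorter than $s\tau$. The vertices of the tube with $x\in J+js$ form its *cluster of index $j$*. Clusters have diameter at most $2\tau$, and their total number is at most a bounded constant $K$. Since $\xi+s\tau<s$, a short edge changes the index by exactly $\pm a$ and a long edge by exactly $\pm b$.

**Step 3: Prune conflicts.** Let "right" be the direction of increasing $x$. An edge uses the *right face* of its endpoint $p$ if it is long and goes right from $p$, or is short and goes left from $p$. Otherwise it uses the *left face*.

For a cluster $Z$ of the current graph, let $X_Z$ be its vertices that lie on a short edge, and let $Y_Z$ be its vertices with both faces in use. A *conflict path* is a path, possibly of length zero, from $X_Z$ to $Y_Z$ for the same $Z$.

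Put $\ell=\lceil4K/\epsilon\rceil$. A *conflict pattern* consists of:

1. a conflict path of length at most $\ell$ that is shortest among all conflict paths of the current graph;
2. a short edge at its first vertex;
3. two edges using different faces of its last vertex.

Prune conflict patterns, updating the sets $X_Z$ and $Y_Z$ after each deletion.

**Step 4: Separate.** Choose a radius $i\in\{1,\dots,\ell\}$. For all $Z$ simultaneously, delete the vertices at graph distance exactly $i$ from $X_Z$.

Algorithm 1 tries every choice. The bounded constant $\nu$ is fixed in the proof.

**Algorithm 1** RingSplit $(V,\rho,\epsilon,D)$

1: $\mathcal B\leftarrow\emptyset$
2: **for** each $S\subseteq V$ with $|S|\le\nu$ **do**
3: &emsp; $U\leftarrow\{v\in V: v\text{ has no neighbor in }S\}$
4: &emsp; **for** each choice of three offsets and a radius **do**
5: &emsp;&emsp; apply Steps 1–4 to $H[U]$ and add the set of survivors to $\mathcal B$
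6: &emsp; **end for**
7: **end for**
8: **return** $\mathcal B$

**Theorem 1.** *Fix $\rho>1$, $\epsilon\in(0,1)$ and $D$. For planar $V$ of diameter at most $D$, RingSplit runs in polynomial time, and every $B\in\mathcal B$ induces a bipartite subgraph of $H$. For every feasible set $I$ and all nonnegative weights $w$, some $B\in\mathcal B$ satisfies*

$$w(B\cap I)\ge(1-\epsilon)\,w(I).$$

***Proof*** Part A bounds the pruning in Step 1, and Part B proves bipartiteness. Parts C–F bound the pruning in Step 3, and Part G adds up the costs.

*A. Step 1 chooses a bounded number of patterns.* Cover $V$ by a bounded number of cells of diameter at most $\eta$. If $pq$ is slack, then $q$ is adjacent to every vertex in the cell of $p$. Hence each cell meets at most one chosen slack edge.

The *type* of a corner records the cells of its three vertices and whether each of its edges is short or long. Suppose two corners of one type are anticomplete. Let $p,\tilde p$ be their middle vertices, put $\Delta=\tilde p-p\ne0$, and let $pq$ and $\tilde p\tilde q$ be corresponding edges.

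If these edges are long, then $|\tilde p-q|>\rho-3\eta>1$, so non-adjacency forces $|\tilde p-q|>\rho\ge|p-q|$. Likewise $|p-\tilde q|>|\tilde p-\tilde q|$. Squaring gives

$$\Delta\cdot(q-p)<|\Delta|^2/2,\qquad -\Delta\cdot(\tilde q-\tilde p)<|\Delta|^2/2 .$$

If the edges are short, non-adjacency forces both cross distances below $1$, and both inequalities are reversed.

The vectors $q-p$ and $\tilde q-\tilde p$ differ by at most $2\eta$, and $|\Delta|\le\eta$. In either case, therefore, $|\Delta\cdot(q-p)|\le3\eta|\Delta|$. Both edges of the first corner thus lie within angle $\arcsin(3\eta)\le5\eta$ of the line perpendicular to $\Delta$. This contradicts the definition of a corner, so at most one corner of each type is chosen.

*B. Conflict-free subgraphs are chains.* Consider the current graph at any time after Step 2. Let $F$ be a connected subgraph that has an edge and contains no conflict path of the current graph. Call two clusters *linked* if an edge of $F$ joins them. We claim:

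1. The clusters met by $F$ and their links form a path with monotone indices.
2. No cluster has two short links.
3. If $F$ meets $X_Z$, then $Z$ has at most one long link.

Group the vertices of $F$ into *nodes*. If $F$ meets $Y_Z$, then $F\cap Z$ is a single node. This node lies on no short edge, since $F$ is connected and has no conflict path. Otherwise each vertex of $F\cap Z$ uses exactly one face, and we split $F\cap Z$ into at most two nodes accordingly.

At any node, the direction of an edge, left or right, determines whether the edge is short or long. It thus determines the cluster and the face at the other end, and so the node there. Each node consequently has at most one neighbor to its right and one to its left. By connectivity, the nodes form a path with strictly monotone indices, and in particular each cluster contributes only one node. An unsplit node has no short link, and a one-faced node has at most one link of each kind. This proves the claim, and (1) shows that $F$ is bipartite.

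After Step 3, every vertex of $Y_Z$ is at distance more than $\ell$ from $X_Z$. Step 4 therefore breaks every conflict path, and deletions create no new ones. Hence every component of the final graph is bipartite.

*C. A shortest conflict path stays on one side of its cluster.* Let $v_0\dots v_t$, with $t\ge1$, be a shortest conflict path, with both ends in $Z$. We claim that its clusters and links form a path $Z^0,\dots,Z^h$ with $Z^0=Z$.

Clusters contain no edges, so $t\ge2$. By minimality, Part B applies to $v_0\dots v_{t-1}$. Any two consecutive links of this subpath span an index difference of at least $a+b$, while the last edge spans $a$ or $b$. So the last edge follows an existing link.

If $Z$ had a short link, the path would have to re-enter $Z$ along it. It would then meet $X_Z$ after $v_0$, giving a shorter conflict path. Together with (3) of Part B, this shows that $Z$ has exactly one link.

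*D. Two local inequalities.* Let $zq$ be an edge in a tube and write $q-z=(e_x,e_y)$. Let $p$ be a vertex of the cluster of $z$ that is not adjacent to $q$, and write $\Delta=p-z=(\Delta_x,\Delta_y)$.

Since $|\Delta|\le2\tau$, non-adjacency gives $|p-q|>\rho\ge|z-q|$ for a long edge, and $|p-q|<1\le|z-q|$ for a short edge. Square, divide by $2e_x$, and put $\lambda=-e_y/e_x=O(\tau)$. If the edge uses the right face of $z$, the result is

$$\Delta_x<\lambda\Delta_y+\frac{|\Delta|^2}{2e_x}. \tag{4}$$

If it uses the left face, the inequality is reversed. Up to $O(\tau)$, we have $e_x\in\{\rho,-1\}$ for the right face and $e_x\in\{-\rho,1\}$ for the left face.

Suppose two anticomplete edges use the same face of vertices $z$ and $p$ in one cluster. Applying (4) at both vertices gives $|\Delta_x|=O(\tau)|\Delta|$, and hence

$$\Delta_y\ne0,\qquad |\Delta_x|=O(\tau)\,|\Delta_y|. \tag{5}$$

Now let $pq$ and $\tilde p\tilde q$ be anticomplete edges, with $p,\tilde p$ in one cluster and $q,\tilde q$ in another. The quantity

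$$|p-\tilde q|^2+|\tilde p-q|^2-|p-q|^2-|\tilde p-\tilde q|^2=2(p-\tilde p)\cdot(q-\tilde q)$$

is positive for long edges and negative for short edges. By (5), the $y$-components decide its sign. This gives the *sign rule*: $y(p)-y(\tilde p)$ and $y(q)-y(\tilde q)$ have equal signs for long edges and opposite signs for short edges.

*E. Conflict patterns of one type are ordered.* The *type* of a conflict pattern lists the clusters of its path vertices and of the other endpoints of its three extra edges. The number of types is bounded.

Take two chosen patterns of one type, with paths $v_0\dots v_t$ and $\tilde v_0\dots\tilde v_t$. We claim that the differences $y(v_i)-y(\tilde v_j)$, for $i,j\in\{0,t\}$, are nonzero and all have the same sign. For $t=0$ this is (5).

For $t\ge1$, use the clusters $Z^0,\dots,Z^h$ of Part C as levels, and pick $k$ with $v_k,\tilde v_k\in Z^h$. Put one token on the subpath from $v_i$ to $v_k$ and another on the subpath from $\tilde v_j$ to $\tilde v_k$. A move shifts each token by one edge, in either direction, keeping their levels equal.

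The tokens can travel from $(v_i,\tilde v_j)$ to $(v_k,\tilde v_k)$, by the parity argument for the mountain-climbing problem [11]. Indeed, the number of moves from a position is $u\tilde u+d\tilde d$, where $u,d$ and $\tilde u,\tilde d$ count the upward and downward steps available to the two tokens. If both tokens are interior to their subpaths, then $u+d=\tilde u+\tilde d=2$ and this number is even. If exactly one is interior, the level is $0$ or $h$ and the number is $2$. Only the initial and final positions have odd degree, so they lie in the same component of the graph of positions.

Along such a journey, each link is crossed an odd number of times. By the sign rule, the sign of $y(v_i)-y(\tilde v_j)$ is that of $y(v_k)-y(\tilde v_k)$, reversed once for each short link. It does not depend on $i$ and $j$, as claimed.

*F. Step 3 chooses a bounded number of patterns.* Suppose that $r+1$ chosen patterns have one type, where $r\ge4$ is even. Number them $0,\dots,r$ by the $y$-coordinates of their first vertices. Let $z_j=(x_j,y_j)$ be the first vertex of path $j$ when $j$ is even, and its last vertex when $j$ is odd. By Part E, after a translation,

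$$0=y_0<y_1<\dots<y_r .$$

Reflecting $x$ if necessary, assume that the short edges at the first vertices use the right face. Every $z_j$ then has a right-face edge in its own pattern, so (5) holds for every pair of these points.

For $i<j<k$, let $\kappa(i,j,k)$ be twice the second divided difference of $x$ with respect to $y$:

$$\kappa(i,j,k)=\frac{2}{y_k-y_i}\left(\frac{x_i-x_j}{y_j-y_i}+\frac{x_k-x_j}{y_k-y_j}\right).$$

Apply (4) at $z_j$ to $p=z_i$ and to $p=z_k$, divide by the respective $|\Delta_y|$, and add. The terms in $\lambda$ cancel. By (5), a right-face edge at $z_j$ gives $\kappa\le1/e_x+O(\tau)$, and a left-face edge gives $\kappa\ge1/e_x-O(\tau)$. Put $\mu=(1-1/\rho)/4$. For $\tau$ small enough,

$$\kappa(i,j,k)\le-1+\mu\quad(j\text{ even}),\qquad |\kappa(i,j,k)|\le\frac1\rho+\mu\le1\quad(j\text{ odd}). \tag{6}$$

For even $j$ with $2\le j\le r-2$, the recurrence for divided differences gives

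$$\kappa(0,j+1,r)-\kappa(0,j,r)=\frac{y_{j+1}-y_j}{y_j-y_0}\,\bigl(\kappa(j,j+1,r)-\kappa(0,j+1,r)\bigr).$$

By (6), the left side is at least $2\mu$ and the last factor is at most $2$. Hence $y_{j+1}-y_j\ge\mu(y_j-y_0)$, and iterating gives

$$y_r\ge(1+\mu)^{r/2-1}y_2 .$$

The same argument with the order of the points reversed gives $y_2-y_1\ge\mu(y_r-y_2)$, so $y_r\le(1+1/\mu)y_2$. Thus $(1+\mu)^{r/2-1}\le1+1/\mu$, which bounds $r$.

*G. The total cost.* By Parts A and F, the patterns chosen in Steps 1 and 3 have at most $C$ vertices in total, for a bounded $C$. Put $\delta=\epsilon/(4C)$. We may assume that $w$ is a probability measure supported on $I$.

The net theorem of Haussler and Welzl [12] says that, for a set family of constant VC-dimension, $\nu=O(\delta^{-1}\log\delta^{-1})$ independent samples from $w$ hit every member of weight at least $\delta/2$ with probability at least $1/2$. Apply it to rings and singletons, and let $S\subseteq I$ be a successful sample.

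The corresponding set $U$ contains $I$, because $I$ is feasible. The points of $S$ are isolated in $H[U]$. A non-isolated $v\in U$ is therefore not in $S$, and its ring also misses $S$. Hence $w$ is $\delta$-sparse on $U$, and all pruning costs at most $C\delta=\epsilon/4$.

Suitable offsets cost at most $3/m\le\epsilon/2$ together. In Step 4, each vertex is deleted for at most $K$ of the $\ell$ radii, so some radius costs at most $K/\ell\le\epsilon/4$. The total is at most $\epsilon$.

Finally, there are $O(n^\nu)$ sets $S$ and a bounded number of further choices. Each run takes polynomial time, with conflict paths found by breadth-first search. ∎

## V. Approximation and Hardness Results

We first apply RingSplit to the problems of Section III.

**Theorem 2.** *Fix $\rho>1$ and $\epsilon>0$. For planar fields there are polynomial-time algorithms with the following guarantees.*

*(a) A deterministic ratio $1-\epsilon$ for (1). A randomized version attains this ratio with high probability in time $g(\rho,\epsilon)\,n^{O(1)}$, for some function $g$ and an absolute exponent.*

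*(b) An expected ratio $1-e^{-1/2}-\epsilon$ for (2).*

*(c) A deterministic ratio $1/2-\epsilon$ for (2), if the diameter of the field is at most a fixed $D$.*

***Proof*** Let $O$ be an optimal set. For (1), let $w$ be the priorities on $O$. For (2), order $O$ and let $w(v)$ be the gain of $v$ over its predecessors. In both cases put $w=0$ outside $O$. Then $w(O)$ is the optimum, and by submodularity every set $B$ has objective value at least $w(B)$.

For (c), evaluate $f$ on both sides of a bipartition of each member of $\mathcal B$. By Theorem 1, one of these sides has value at least $(1-\epsilon)f(O)/2$.

For (a) and (b), assume $\epsilon<1$ and slice both Cartesian coordinates with width $\rho$ and modulus $\lceil1/\epsilon\rceil$, trying all offsets. This leaves boxes of bounded diameter with no edges between them. Run RingSplit in each box $Q$ to obtain a family $\mathcal B_Q$. For some pair of offsets, there are sets $B_Q\in\mathcal B_Q$ with

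$$w\Bigl(\bigcup_Q B_Q\Bigr)\ge(1-3\epsilon)\,w(O). \tag{7}$$

For (a), find the heaviest feasible subset of each member of $\mathcal B_Q$ by a minimum cut, and keep the best one in each box. Their union is feasible, and by (7) its weight is at least $(1-3\epsilon)w(O)$.

For the randomized version, cover a box by a bounded number $C'$ of cells of diameter below $1$. Each cell is feasible, so an optimal set for the box carries at least a $1/C'$ share of its total priority. Draw $S$ as $\nu$ independent samples in proportion to priority. With probability at least $(C')^{-\nu}/2$, the sample lies in that optimal set and is successful in the sense of Part G. Thus $O((C')^\nu\log n)$ trials per box replace the enumeration of $S$.

For (b), make each side of each member of $\mathcal B_Q$ an *item* of box $Q$. The value of $f$ on a union of items is a monotone submodular function of the items. By (7), two items per box suffice to attain $(1-3\epsilon)f(O)$. Let $P$ be the polytope of the partition matroid that allows two items per box.

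Continuous greedy stopped at time $T$ returns a point of $TP$ whose multilinear value is at least $1-e^{-T}-\epsilon$ times the best integral value in $P$ [13]. With $T=1/2$, this point has mass at most one in each box. Pipage rounding [14] then selects at most one item per box with no loss in expected value, and the union of these items is feasible. Rescaling $\epsilon$ completes the proof. ∎

Inserted into (3), parts (b) and (c) let MatSat use $\alpha$ arbitrarily close to $1-e^{-1/2}\approx0.393$, or to $1/2$ on fields of bounded diameter, in place of $1/(k+1)$.

We next allow buoys at arbitrary depths, so that rings become spherical shells. Both limiting cases still have approximation schemes for unit priorities: inner radius zero by shifting, and infinite outer radius by [9]. Every shell in between is harder.

**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ such that, for every fixed $\rho>1$, it is NP-hard to approximate the largest feasible subset of $V\subset\mathbb R^3$ within $1-\epsilon_0$. This holds even when $V$ has diameter at most $3\rho$.*

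***Proof*** We reduce from Max-Cut, which is APX-hard [15], [16]. Put $\omega=(2+\sqrt2)/4$ and $A=(0,0,0)$, and define the points $P_j$ and vectors $v_j$ of Table I.

| $j$ | $P_j$ | $v_j$ |
|---|---|---|
| 1 | $(1,0,0)$ | $(0,0,1)$ |
| 2 | $(1,1,0)$ | $(2\omega,0,1)$ |
| 3 | $(\frac12,\omega,\omega)$ | $(0,\omega,1-\omega)$ |
| 4 | $(-\frac12,\omega,\omega)$ | $(0,1-\omega,\omega)$ |
| 5 | $(-1,0,1)$ | $(-2\omega,1,0)$ |
| 6 | $(-1,0,0)$ | $(0,1,0)$ |

TABLE I: Anchor points and displacement directions.

The closed heptagon $A,P_1,\dots,P_6$ has unit sides, and all its other squared distances exceed $1.7$. Each $v_j$ is perpendicular to both sides at $P_j$. The products $v_j\cdot v_{j+1}$ are $1,\ 1-\omega,\ \frac14,\ 1-\omega,\ 1$, all above $1/7$.

Write $d_j=P_{j+1}-P_j$. Choose vectors $a_1,\dots,a_6$ such that $a_1$ and $a_6$ have first coordinates $-1/4$ and $1/4$, and such that, for $1\le j\le5$,

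$$2d_j\cdot a_j=|v_j|^2-v_j\cdot v_{j+1},\qquad 2d_j\cdot a_{j+1}=v_j\cdot v_{j+1}-|v_{j+1}|^2 .$$

This is possible because each $a_j$ is constrained along two non-parallel directions. Define

$$P_j(t)=P_j+tv_j+t^2a_j,\qquad A(s,t)=\Bigl(\frac{s^2-t^2}{8},\ \frac s2,\ \frac t2\Bigr).$$

Up to terms of degree at least three in the parameters, expansion gives

$$\begin{aligned}
|P_{j+1}(t')-P_j(t)|^2&=1+(v_j\cdot v_{j+1})(t-t')^2,\\
|A(s,t)-P_6(s')|^2&=1+\tfrac12(s-s')^2,\\
|A(s,t)-P_1(t')|^2&=1+\tfrac12(t-t')^2 .
\end{aligned} \tag{8}$$

Let $\Gamma$ be a graph on $\{1,\dots,N\}$ with edge set $E$ and no isolated vertices. Put $\sigma=c_0/N^3$, where $c_0>0$ is a sufficiently small constant depending on $\rho$. Take the points $P_j(\sigma u)$ for every vertex $u$ and every $j$. Also take the point $A(\sigma u,\sigma v)$ for every ordered pair $(u,v)$ with $uv\in E$.

The errors in (8) are $O(\sigma^3N^3)$, which is below $\sigma^2/100$. A squared distance in (8) is therefore below $1+\sigma^2/14$ exactly when the two compared parameters are equal. Scale all points by $\rho/\sqrt{1+\sigma^2/14}$.

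Points near the same anchor are now at distance below $1$, and points near non-consecutive anchors are at distance above $\rho$. The pairs in (8) with equal parameters have distances strictly between $1$ and $\rho$. So the interference graph consists of one path $P_1(\sigma u),\dots,P_6(\sigma u)$ for each $u$, with $A(\sigma u,\sigma v)$ joined to $P_6(\sigma u)$ and to $P_1(\sigma v)$.

All these comparisons have margin $\Omega(\sigma^2)$. We may therefore replace each $P_j(\sigma u)$ by a group of $\deg(u)$ distinct nearby copies, and use rational coordinates with $O(\log N)$ bits.

Given a cut $(L,R)$ with $k$ edges, select groups $1,3,5$ for each $u\in L$ and groups $2,4,6$ for each $v\in R$. Add $A(\sigma u,\sigma v)$ for every cut edge with $u\in L$ and $v\in R$. This set is feasible and has size $6|E|+k$.

Conversely, take any feasible set. If it uses neither end group of the path of $u$, it uses at most two groups of that path. Replace them by groups $2,4,6$ and drop all points $A(\sigma u,\cdot)$. This gains at least $\deg(u)$ points and loses at most $\deg(u)$.

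After these changes, every path uses an end group. Let $L$ be the set of vertices whose group $6$ is unused. Each selected point $A(\sigma u,\sigma v)$ has $u\in L$ and $v\notin L$, and the paths contribute at most $6|E|$ points. A feasible set of size $6|E|+k$ thus yields a cut with at least $k$ edges.

The optimum is therefore $6|E|+\mathrm{maxcut}(\Gamma)$, which is at most $13\,\mathrm{maxcut}(\Gamma)$. A $(1-\epsilon)$-approximation gives a $(1-13\epsilon)$-approximation for Max-Cut. ∎

## VI. Conclusion

For identical circular interference rings of any fixed ratio $\rho>1$, the heaviest set of simultaneous pings can be approximated arbitrarily well in the plane. In three dimensions it cannot, unless P = NP. The planar reduction to bipartite graphs also gives submodular and fractional worst-case guarantees that do not depend on the number of matroids.

The constants in RingSplit are very large, so the algorithm is not a practical scheduler. We have not shown that the submodular ratios in Theorem 2 are optimal, and we leave open the case of rings that differ from buoy to buoy.
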